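# STATIONARY POINTS OF CUBE AVERAGES: NEARLY TIGHT EVALUATION BOUNDS FOR ADAPTIVE SMOOTHING IN MODERATE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each stage of the adaptive smoothing method of Mayne and Polak seeks a point with $\|\nabla f_\varepsilon(x)\|\le\gamma$, where $f_\varepsilon$ is the average of $f$ over a cube of half-width $\varepsilon$. The number of values of $f$ needed for one stage is studied. It is assumed that $f$ is $L$-Lipschitz on Euclidean $\mathbb R^n$, that $\gamma\le L/2$, and that the initial gap of $f_\varepsilon$ is at most $\Delta$, where $\Delta\ge\varepsilon\gamma$. A randomized algorithm using $O(nL^2\Delta\,\varepsilon^{-1}\gamma^{-3}\log^2(L/\gamma))$ values is given. It is shown to be optimal up to logarithmic factors among all randomized algorithms that use exact values at arbitrary points. Optimality is proved when $n\le(L/\gamma)^2$ and each of $n$, $L/\gamma$ and $\Delta/(\varepsilon\gamma)$ exceeds a fixed power of the logarithm of their product. For larger $n$, a lower bound that does not match is obtained under a similar proviso.

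## 1. INTRODUCTION

Mayne and Polak [1] proposed to minimize a Lipschitz function $f:\mathbb R^n\to\mathbb R$ through the continuously differentiable averages

$$f_\varepsilon(x)\triangleq \mathbb E f(x+\varepsilon Z),\qquad Z\text{ uniform on }[-1,1]^n. \tag{1.1}$$

For decreasing values of $\varepsilon$ and $\gamma$, their method computes a point satisfying

$$\|\nabla f_\varepsilon(x)\|\le\gamma. \tag{1.2}$$

They hoped that this would be useful where bundles of generalized gradients are expensive. They identified the integrals in (1.1) as the main obstacle, and left a Monte Carlo implementation open. Convergent stochastic methods based on (1.1) are known [2, 3]. This paper asks how much (1.2) costs.

All norms are Euclidean. Let $\mathcal F$ be the class of $L$-Lipschitz functions on $\mathbb R^n$ with $f_\varepsilon(0)-\inf f_\varepsilon\le\Delta$. Let $Q$ be the least number of evaluations with which some randomized algorithm achieves (1.2), with probability at least $1/2$, for every $f\in\mathcal F$. Evaluations are exact and may be made adaptively at any points. All other computation is free. Put

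$$m\triangleq \frac L\gamma,\qquad K\triangleq\frac{\Delta}{\varepsilon\gamma},\qquad \mu\triangleq\min\Big\{1,\frac m{\sqrt n}\Big\},\qquad \Lambda\triangleq2+\log(nmK),$$

and assume throughout that $m\ge2$ and $K\ge1$. We prove that, for an absolute constant $C_0$,

$$\Lambda^{-C_0}\,\mu\,nm^2K\ \le\ Q\ \le\ C_0\,nm^2K\log^2m. \tag{1.3}$$

The lower bound requires $\min\{n,m,\mu K\}\ge\Lambda^{C_0}$. Under this condition and up to logarithmic factors, $Q$ is of order $nL^2\Delta/(\varepsilon\gamma^3)$ when $n\le m^2$, and is at least $\sqrt nL^3\Delta/(\varepsilon\gamma^4)$ when $n>m^2$.

To compare (1.3) with earlier work, let $\delta=\varepsilon\sqrt n$ be the radius of the cube. For averages over a ball of radius $\delta$, with $L$ and $\Delta$ fixed, Lin, Zheng and Jordan [4] obtained the upper bound $O(n^{3/2}\delta^{-1}\gamma^{-4})$. Chen, Xu and Luo [5] improved it to $O(n^{3/2}\delta^{-1}\gamma^{-3})$ by the variance reduction of [6]. For the cube, applying [6] directly to the usual difference estimate gives $O(n^2\delta^{-1}\gamma^{-3})$. Our upper bound saves a factor $\sqrt n$, apart from logarithms.

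Condition (1.2) implies $(\delta,\gamma)$-stationarity in the sense of Goldstein [7]: some convex combination of generalized gradients taken within distance $\delta$ has norm at most $\gamma$. Kornowski and Shamir [8] reach this weaker condition with $O(n\delta^{-1}\gamma^{-3})$ values, by not insisting on a small smoothed gradient. Lower bounds of that order, for sampled function values, appear in [9, 10]. Gradient oracles are treated in [11], and deterministic methods in [12, 13]. A randomized lower bound for Goldstein stationarity cannot exceed the upper bound of [8], so none of these results gives (1.3). If $\Delta\ge L\delta$, the gap bounds for $f$ and $f_\varepsilon$ are comparable. Our lower bound then shows that, in its range, (1.2) costs more than Goldstein stationarity by a factor of at least $\min\{\sqrt n,L/\gamma\}$, up to logarithms.

The lower bound uses a sequence of hidden directions, as in [14, 15], and must overcome two difficulties. The first is that the oracle has no noise. We conceal each hidden vector under a random oscillating function that averaging removes. The second is that the algorithm may evaluate $f$ at distance $\varepsilon\sqrt n$, so a very rough estimate of a hidden vector would uncover the next one. We therefore require it to predict a nonlinear function of the vector, which remains unpredictable until a constant fraction of the vector is known. The flat faces of the cube allow this nonlinearity to be built into $f_\varepsilon$ on a scale much smaller than $\varepsilon$.

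Section 2 constructs the gradient estimates, and Section 3 gives the algorithm. Section 4 states the lower bound and constructs the parts of the hard function. Section 5 assembles them and completes the proof.

## 2. ESTIMATING THE SMOOTHED GRADIENT

In this section and in Algorithm 1 we replace $f$ by $f(\varepsilon\,\cdot)/(L\varepsilon)$. Thus $L=\varepsilon=1$, $\gamma=1/m$ and $\Delta=K/m$. Write $F=f_1$, and let $Z(i,t)$ be $Z$ with its $i$th component replaced by $t$. By the face formula [1, Proposition 1], the vector $G(x)$ with components

$$G^i(x)\triangleq\tfrac12\big[f(x+Z(i,1))-f(x+Z(i,-1))\big] \tag{2.1}$$

has mean $\nabla F(x)$. Since $G^i$ is an average of $\partial_if$ along a segment, Jensen's inequality gives $\mathbb E\|G(x)\|^2\le\mathbb E\|\nabla f(x+Z)\|^2\le1$.

**Proposition 1** Let $0<\eta\le1$ and $\|x-y\|\le\eta$. There is a random vector $D(x,y,\eta)$, computed from $10n$ values of $f$, with

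$$\mathbb ED=\nabla F(x)-\nabla F(y),\qquad \mathbb E\|D\|^2\le12\eta.$$

In particular $\|\nabla F(x)-\nabla F(y)\|\le\sqrt{12\eta}$.

*Proof* Define $s^i(Z)=\eta^{-1}\operatorname{sign}(Z^i)\mathbf 1\{|Z^i|>1-\eta\}$. For $\tau$ uniform on $[1-\eta,1]$ and independent of $Z$, put

$$R^i(x)=G^i(x)-\tfrac12\big[f(x+Z(i,\tau))-f(x+Z(i,-\tau))\big].$$

Then $\mathbb ER(x)=\nabla F(x)-\mathbb E[f(x+Z)s(Z)]$. Also $2R^i$ is the integral of $\partial_if$ over two segments of total length at most $2\eta$. The Cauchy–Schwarz inequality gives $\mathbb E(R^i)^2\le\eta\,\mathbb E(\partial_if(x+Z))^2$, so $\mathbb E\|R(x)\|^2\le\eta$.

Let $Y=[f(x+Z)-f(y+Z)]s(Z)$. The functions $s^i$ are orthogonal, and $\mathbb E(s^i)^2=1/\eta$. Hence $\mathbb E\|Y\|^2\le n\eta$, while Bessel's inequality gives $\|\mathbb EY\|^2\le\eta$. The mean $\bar Y$ of $n$ independent copies therefore has $\mathbb E\|\bar Y\|^2\le2\eta$. Take $D=R(x)-R(y)+\bar Y$, and note that $(2+\sqrt2)^2<12$. □

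## 3. AN IMPLEMENTABLE ALGORITHM

The variance bound in Proposition 1 is proportional to distance, and not to its square. We therefore update the gradient estimate along a binary tree, a device used for variance reduction in [16].

**Algorithm 1** (for one stage)

*Data:* $x_0=0$, $I=\lceil\log_2(432m^2)\rceil$, $\rho=2^{-I}$, $T=\lceil2K/\rho\rceil$.

*Step 0:* Set $t=0$.

*Step 1:* (a) If $2^I$ divides $t$, let $g_t$ be the mean of $(I+1)2^I$ fresh copies of $G(x_t)$.

(b) Otherwise let $2^l$ be the largest power of two dividing $t$. Let $g_t$ be $g_{t-2^l}$ plus the mean of $(I+1)2^l$ fresh copies of $D(x_t,x_{t-2^l},2^l\rho)$.

*Step 2:* Set $x_{t+1}=x_t-\rho g_t/\|g_t\|$, with $0/0=0$, and set $t=t+1$. If $t<T$, go to Step 1.

*Step 3:* Return $\hat x$, chosen uniformly from $x_0,\dots,x_{T-1}$. □

**Theorem 1** For every $f\in\mathcal F$, Algorithm 1 uses $O(nm^2K\log^2m)$ values and achieves $\mathbb E\|\nabla f_\varepsilon(\hat x)\|\le\gamma$.

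*Proof* The error $e_t=g_t-\nabla F(x_t)$ is a sum of at most $I+1$ martingale differences, each with second moment at most $12\rho/(I+1)$. Thus $\mathbb E\|e_t\|\le\sqrt{12\rho}$. By the last assertion of Proposition 1,

$$F(x_{t+1})\le F(x_t)-\rho\|\nabla F(x_t)\|+2\rho\|e_t\|+\rho\sqrt{12\rho}.$$

Summing and taking expectations gives

$$\mathbb E\|\nabla F(\hat x)\|\le \frac{K}{m\rho T}+3\sqrt{12\rho}\le\frac1m.$$

For each $l<I$, Step 1(b) is executed at most $T/2^l$ times, at a total cost of at most $10n(I+1)T$. Since $T\ge2^I$, Step 1(a) costs at most $4n(I+1)T$. The total is $O(nI^2T)$. □

Applying Theorem 1 with $\gamma/2$, together with Markov's inequality, proves the upper bound in (1.3). The stages can also be linked without testing (1.2).

**Corollary** Let $f$ be $L$-Lipschitz with a known lower bound $b$. Let $\varepsilon_i\searrow0$, $0<\gamma_i\le L/2$ and $\sum\gamma_i<\infty$. Obtain $z_i$ by running Algorithm 1 from $z_{i-1}$ with parameters $\varepsilon_i$, $\gamma_i$ and $\Delta_i=f(z_{i-1})-b+L\varepsilon_i\sqrt n$. Almost surely, every accumulation point $z$ of $\{z_i\}$ satisfies Clarke's condition $0\in\partial f(z)$.

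*Proof* The sum $\sum\|\nabla f_{\varepsilon_i}(z_i)\|$ has finite expectation, so its terms tend to zero almost surely. Each of these gradients is an average of gradients of $f$ within distance $\varepsilon_i\sqrt n$ of $z_i$. The conclusion follows, as in [1], because $\partial f$ is upper semicontinuous with compact convex values. □

## 4. THE PARTS OF THE HARD FUNCTION

**Theorem 2** There is an absolute constant $C_0$ with the following property. Suppose that $\min\{n,m,\mu K\}\ge\Lambda^{C_0}$. For every randomized algorithm making at most $\Lambda^{-C_0}\mu nm^2K$ evaluations, there is an $f\in\mathcal F$ on which its output satisfies (1.2) with probability less than $1/2$. □

The proof needs five auxiliary results. Below, $c$, $C$ and the constants in $O(\cdot)$ are absolute. By increasing $C_0$ we may assume that $\Lambda$ exceeds any given absolute constant. Let $N$ be the largest power of two not exceeding $n/4$, and put

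$$S=\Lambda^{-11}m,\quad h=\Lambda^{-11}\min\{\sqrt N,m\},\quad\beta=h/\sqrt N,\quad J=\lfloor\log_2(\Lambda^{-10}\beta K)\rfloor,\quad k=\lceil\Lambda^2\rceil.$$

The hypothesis gives

$$\Lambda^6\le h\le S,\quad \Lambda^{-11}\mu\le\beta\le\Lambda^{-11},\quad N\ge\Lambda^{34},\quad1\le J\le2\Lambda,\quad3N+kJ\le n. \tag{4.1}$$

We work with cubes of half-width $\beta$, denoting the average by a subscript $\beta$, and rescale at the end. A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$. All the parameters and their reciprocals are at most $e^{O(\Lambda)}$, so multiplication by fixed powers of them preserves negligibility.

We use two standard concentration inequalities [17]. First, let a vector be Gaussian with covariance at most the identity, or uniform on $[-1,1]^d$. A $b$-Lipschitz function of it differs from its mean by more than $t$ with probability at most $2e^{-ct^2/b^2}$. Second, if $u$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P(\langle u,\theta\rangle>\|\theta\|/2)\le2e^{-ck}$ for each fixed $\theta$.

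### 4.1 An unpredictable function

For $g:\mathbb R\to\mathbb R$ and $y\in\mathbb R^N$, let $g[y]$ have components $g(\sqrt Ny^i)/\sqrt N$. Let $H$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$, and put $a=1/(8\Lambda^2)$. Choose $\frac12$-Lipschitz functions $g_1,g_2$, supported in $[-3\Lambda,3\Lambda]$, with $|g_1|\le\Lambda$, $|g_2|\le a$ and

$$g_1(t)=\frac{t^2-1}{4\Lambda}\quad(|t|\le\Lambda),\qquad g_2(t)=a\sin(4\Lambda^2t)\quad(|t|\le2\Lambda).$$

For $V\in\mathbb R^N$ write $v=V/\sqrt N$, and define

$$W(V)\triangleq H(v+g_1[v]),\qquad\zeta(V)\triangleq g_2[W(V)]/a. \tag{4.2}$$

Then $\|\zeta\|\le1$, and $\zeta$ is $6\Lambda^2/\sqrt N$-Lipschitz. Call $V$ *regular* if $|V^i|\le\Lambda$ and $\sqrt N|W^i(V)|\le2\Lambda$ for all $i$.

**Proposition 2**

(i) Let $V$ be Gaussian, with any mean and with covariance $\Sigma\preceq I$ satisfying $\operatorname{tr}(I-\Sigma)\le N/4$. Then

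$$\|\mathbb E\zeta(V)\|\le e^{-\Lambda^2/4}+2\,\mathbb P(V\text{ is not regular}).$$

(ii) Let $V$ be standard Gaussian. Except with negligible probability, $V$ is regular, $\|v\|\le2$ and $\|\zeta(V)\|\ge1/2$.

*Proof* (i) For regular $V$ we have $\sqrt N\zeta^j(V)=\sin q_j(V)$, where

$$q_j(V)=\sum_iH_{ji}\big(\Lambda(V^i)^2+4\Lambda^2V^i-\Lambda\big).$$

The quadratic part of $q_j$ has a diagonal matrix $D$ with $D^2=(\Lambda^2/N)I$. Let $\lambda_r$ be the eigenvalues of $\Sigma^{1/2}D\Sigma^{1/2}$, and let $X=I-\Sigma$. Then $|\lambda_r|\le\Lambda/\sqrt N$, and

$$\sum_r\lambda_r^2=\operatorname{tr}D^2-2\operatorname{tr}(XD^2)+\operatorname{tr}(XDXD)\ge\Lambda^2/2.$$

Diagonalizing and evaluating the one-dimensional Gaussian integrals gives, whatever the linear terms,

$$|\mathbb Ee^{\mathrm iq_j(V)}|\le\prod_r(1+4\lambda_r^2)^{-1/4}\le e^{-\Lambda^2/4}.$$

For irregular $V$, the numbers $\sqrt N\zeta^j$ and $\sin q_j$ differ by at most 2. This proves (i).

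(ii) Each $\sqrt NW^i$ is a $\frac32$-Lipschitz function of $V$ with negligible mean. Concentration gives regularity and $\|v\|\le2$. The calculation in (i), applied to $2q_j$, shows that $\mathbb E\|\zeta\|^2$ differs negligibly from $1/2$. Concentration of $\|\zeta\|$ completes the proof. □

### 4.2 An energy that computes $\zeta$

Write $w=(w_1,w_2,w_3)\in\mathbb R^{3N}$. The next function encodes the nonlinear steps of (4.2) by Fenchel gaps, as in the lifted networks of [18].

**Proposition 3** There is a $Ch$-Lipschitz function $\Psi:\mathbb R^{3N}\to\mathbb R$ with the following properties.

(i) For $w\ne0$, $\ \langle\nabla\Psi_\beta(w),w/\|w\|\rangle\ge\min\{\|w\|,h\}/9-2\Lambda$.

(ii) For any $V$, if $\|w\|\le h$ and $\|\nabla\Psi_\beta(w)-(v,0,0)\|\le e$, then $\|w_3-w_2-a\zeta(V)\|\le Ce$.

*Proof* Define

$$p_1=(\mathrm{id}+g_1)^{-1}-\mathrm{id},\qquad p_2=g_2,\qquad p_3=(\mathrm{id}+g_2)^{-1}-\mathrm{id}.$$

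These functions are 1-Lipschitz, bounded by $\Lambda$ and supported in $[-h,h]$. Hence

$$P_r(t)=2h\sum_{j\ge0}p_r(t-(2j+1)h)$$

is $2h$-Lipschitz and satisfies $P_r(t+h)-P_r(t-h)=2hp_r(t)$.

Let $Aw=(w_1,\,w_2-Hw_1,\,w_3-w_2)$, so that $\|A\|\le2$ and $\|A^{-1}\|\le3$. Let $q(w)=\|Aw\|^2/2$ if $\|Aw\|\le6h$, and $q(w)=6h\|Aw\|-18h^2$ otherwise. Put

$$\Psi(w)\triangleq q(w)+\frac1N\sum_{r=1}^3\sum_{i=1}^NP_r(\sqrt Nw_r^i).$$

This function is $Ch$-Lipschitz, and the face formula gives

$$\nabla\Psi_\beta(w)=\nabla q_\beta(w)+(p_1[w_1],p_2[w_2],p_3[w_3]).$$

The last vector has norm at most $2\Lambda$. The function $q_\beta$ is convex. If $\|w\|\le h$, the cube about $w$ lies in the region where $q$ is quadratic, so $\nabla q_\beta(w)=A^TAw$. These facts give (i).

For (ii), read the three blocks of the gradient in reverse order. The third gives $w_3=w_2+g_2[w_2]+O(e)$. The second is $w_2-Hw_1-(w_3-w_2)+g_2[w_2]$, so $w_2=Hw_1+O(e)$. The first is $w_1+p_1[w_1]-H^T(w_2-Hw_1)$, so $w_1=v+g_1[v]+O(e)$. Substitution in (4.2) proves (ii). □

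### 4.3 Concealing a vector from exact evaluations

Let $U(y)\in\mathbb R^{2N}$ be the unit vector with components

$$U^i(y)=N^{-1/2}\sin(y^i/\beta),\qquad U^{N+i}(y)=N^{-1/2}\cos(y^i/\beta)\qquad(1\le i\le N).$$

The map $U$ is $1/h$-Lipschitz. Put $p=2k+1$. Let $V\in\mathbb R^N$ and $\Gamma\in(\mathbb R^{2N})^{\otimes p}$ have independent standard Gaussian entries, and define

$$X(y)\triangleq\frac\beta{\sin1}\Big(\sum_{i=1}^NV^iU^i(y)+S\langle\Gamma,U(y)^{\otimes p}\rangle\Big). \tag{4.3}$$

Let $\Omega(y)$ be $X(y)$ truncated to $[-5S,5S]$.

**Proposition 4**

(i) Except with negligible probability, $\Omega$ is $CS\Lambda^4$-Lipschitz and, for all $y$,

$$|\Omega_\beta(y)|\le2\|y\|+1,\qquad\|\nabla\Omega_\beta(y)\|\le3,\qquad\|\nabla\Omega_\beta(y)-v\|\le\Lambda(\|y\|+1)/h.$$

(ii) Suppose that $X$ is evaluated at $t$ adaptively chosen points. The conditional law of $V$ is Gaussian, with covariance $\Sigma\preceq I$ satisfying $\operatorname{tr}(I-\Sigma)\le t/S^2$.

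*Proof* (i) We may assume that $V$ is regular and $\|v\|\le2$. The first term of (4.3) is then 3-Lipschitz and bounded by $3h\le3S$. Its cube average is $\beta\sum_iv^i\sin(y^i/\beta)$. This average is at most $2\|y\|$ in absolute value. Its gradient has norm at most 2 and is within $\Lambda\|y\|/h$ of $v$. It remains to bound the Lipschitz constant of the second term, denoted $\nu(y)$, and to show that $\nu$ and the truncation have negligible effects on the average and its gradient.

Take a $1/(2p)$-net of the unit sphere of $\mathbb R^{2N}$ with at most $(6p)^{2N}$ points. The norm of $\Gamma$ as a multilinear form is at most twice its largest absolute value on $p$-tuples from the net. By a union bound this norm is at most $Cp\sqrt N$, except with negligible probability. Then $\nu$ is $CSp^2$-Lipschitz and bounded by $e^{O(\Lambda)}$.

For fixed $y$, the number $\nu_\beta(y)$ is a centered Gaussian variable with variance

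$$\Big(\frac{\beta S}{\sin1}\Big)^2\,\mathbb E\Big(\frac1N\sum_i\cos(Z^i-\tilde Z^i)\Big)^p,$$

where $Z,\tilde Z$ are independent and uniform on $[-1,1]^N$. Each cosine has mean $\sin^21<0.71$. By Hoeffding's inequality the expectation is at most $0.8^p+2e^{-cN}$. The standard deviation of $\nu_\beta(y)$ is therefore at most $\sigma=e^{-c\Lambda^2}$, for a suitable $c$.

The function $\nu_\beta$ has period $2\pi\beta$ in each variable. A grid of mesh $\beta\sigma$ in a period cell has $e^{O(N\Lambda^2)}$ points. Except with negligible probability, $|\nu_\beta|\le\sigma\Lambda^2\sqrt N$ on this grid. The Lipschitz bound then makes $\sup|\nu_\beta|$ negligible. By the face formula, $\nabla\nu_\beta$ has a Lipschitz constant $b\le e^{O(\Lambda)}$. The descent inequality gives $\|\nabla\nu_\beta\|^2\le4b\sup|\nu_\beta|$, so the gradient is uniformly negligible as well.

Finally, concentration shows that $|\nu|<2S$ outside a negligible fraction of any cube of half-width $\beta$. Truncation is active only on that fraction, so it changes the averaged values and gradients negligibly.

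(ii) Let $\{e_i\}$ be the standard basis of $\mathbb R^{2N}$, and $\{E_\alpha\}$ an orthonormal basis of $(\mathbb R^{2N})^{\otimes k}$. Put

$$B_i=e_i\otimes\sum_\alpha E_\alpha\otimes E_\alpha.$$

Since $\|U\|=1$, we have $\langle B_i,U^{\otimes p}\rangle=U^i$. Evaluations at $y_1,\dots,y_t$ thus reveal exactly $\Pi(\sum_iV^iB_i+S\Gamma)$, where $\Pi$ projects orthogonally onto the span of the tensors $U(y_j)^{\otimes p}$.

Each point is determined by the preceding answers. By induction, the conditional law of the Gaussian vector $(V,\Gamma)$ is the same as if these points had been fixed in advance. Hence $\Sigma=(I+S^{-2}\mathcal G)^{-1}$, where $\mathcal G$ is the Gram matrix of the tensors $\Pi B_i$.

Let $P$ project orthogonally onto the span of the tensors $U(y_j)^{\otimes(k+1)}$. The range of $\Pi$ lies in that of $P\otimes I$. Therefore

$$\operatorname{tr}\mathcal G\le\sum_i\|(P\otimes I)B_i\|^2=\sum_{i,\alpha}\|P(e_i\otimes E_\alpha)\|^2\le\operatorname{rank}P\le t.$$

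Since $I-\Sigma\preceq S^{-2}\mathcal G$, the result follows. □

This rank estimate is a vector form of the argument behind Vybíral's variant of the Schur product theorem [19], which yields lower bounds for quadrature.

### 4.4 Putting many copies in sequence

We link $2^J$ copies of the preceding construction by a binary tree, so that the slopes grow only polynomially in $J$.

Number the leaves $0,\dots,2^J-1$ from left to right. For $1\le j<2^J$, node $j$ is the internal node whose right subtree begins at leaf $j$. Its left subtree ends at leaf $j-1$. Its level $l(j)$ is the exponent of the largest power of two dividing $j$.

Let $\theta=(\theta_0,\dots,\theta_{J-1})\in(\mathbb R^k)^J$, and put $r(z)=(1+\|z\|^2)^{1/2}$. Give each node a unit vector $u_j\in\mathbb R^k$. With $l=l(j)$, define

$$s_j(\theta)=\langle u_j,\theta_l\rangle-\tfrac12r(\theta_l),\qquad\psi_j(\theta)=2^{-l}\int_{-\infty}^{s_j(\theta)}\sigma_l(t)\,dt,$$

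where $\sigma_l(t)=\max\{0,\min\{1,t,2^l+1-t\}\}$. Then $0\le\psi_j\le1$.

Consider the walk from the root that turns right at node $j$ with probability $\psi_j(\theta)$. Let $\omega_i(\theta)$ be its probability of ending at leaf $i$. For $i\ge1$,

$$\omega_i(\theta)>0\ \Longrightarrow\ \psi_i(\theta)>0\ \Longrightarrow\ s_i(\theta)>0. \tag{4.4}$$

Put $M=\Lambda^7$. Let $d_i$ be the sum of $M(l+2)2^l$ over the levels $l$ at which the path to leaf $i$ turns right. Since $\sum_{l'<l}(l'+2)2^{l'}=l2^l$, we have $0\le d_i\le MJ2^J$. Define

$$\xi(s)=4\int_{-\infty}^s\max\{0,\min\{1,2-|t|\}\}\,dt\in[0,12].$$

Let $\xi_i(\theta)=\xi(s_{i+1}(\theta))$, except that $\xi_i=0$ for the last leaf.

**Proposition 5** Let $|c_i|\le M/4$ and $0\le b_i\le1$, and put

$$\varphi(\theta)=\sum_lr(\theta_l)-\sum_i\omega_i(\theta)\,[\,d_i+c_i+b_i\xi_i(\theta)\,].$$

(i) We have $\sum_i\|\nabla\omega_i\|\le C$, and both $\varphi$ and $\nabla\varphi$ are $C\Lambda^9$-Lipschitz.

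(ii) If $\|\nabla\varphi(\theta)\|\le1/50$, then some leaf $i$ has $\omega_i(\theta)\ge1-5J/M^2$. Either it is the last leaf, or $b_i\le3/4$.

*Proof* (i) Each $\omega_i$ is a product of transition probabilities, one for each block $\theta_l$. Differentiating once or twice in block $l$ replaces the probabilities at level $l$ by quantities of size $O(2^{-l})$. (Second derivatives are taken almost everywhere.) At every undifferentiated node the two probabilities still sum to one. Thus $\sum_i\|\nabla\omega_i\|$ and $\sum_i\|\nabla^2\omega_i\|$ are $O(1)$.

The probability of turning right at level $l$ depends only on blocks of level at least $l$. By the same argument its first two derivatives are $O(2^{-l})$. Those of $\sum_i\omega_id_i$ are therefore $O(MJ^2)$. The functions $r$ and $\xi_i$ have bounded first and second derivatives, and (i) follows.

(ii) Let $\pi_j$ be the probability of visiting node $j$. Consider the mean of $d_i+c_i+b_i\xi_i$ over the walk started at the right child of $j$. Let $Y_j$ be this mean less the corresponding mean for the left child. The definition of $d_i$ gives, with $l=l(j)$,

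$$M2^l\le Y_j\le(2l+3)M2^l.$$

Put $z=\theta_l/r(\theta_l)$. The gradient of $\varphi$ in block $l$ is $z-\sum_{l(j)=l}\lambda_j(u_j-z/2)$, where

$$\lambda_j=\pi_j2^{-l}Y_j\,\sigma_l(s_j)+\omega_{j-1}b_{j-1}\,\xi'(s_j). \tag{4.5}$$

Both terms are nonnegative. Since $\omega_{j-1}\le\pi_j$, we have $\lambda_j\le4JM\pi_j$.

Let $\tau=5J/M^2$, and suppose that node $j$ has $\pi_j\ge1-\tau$. The other nodes of its level contribute at most $6JM\tau\le1/50$ to the gradient. Hence

$$\|z-\lambda_j(u_j-z/2)\|\le1/25. \tag{4.6}$$

Taking the inner product with $u_j$ gives $\lambda_j\le2.1$. By (4.5), $\sigma_l(s_j)\le3/M$. Thus either $s_j\le3/M$ and $\psi_j\le5/M^2$, or else $\psi_j\ge1-5/M^2$. Starting at the root and following the likelier child, we reach by induction a leaf $i$ with $\omega_i\ge1-\tau$.

Suppose that $i$ is not the last leaf. The path then turns left at node $j=i+1$, so (4.6) holds there and $s_j\le1$. If $s_j<-1$, then $\|\theta_l\|>1/3$ and so $\|z\|^2>1/10$. In that case also

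$$\langle u_j-z/2,z\rangle=\frac{s_j}{r(\theta_l)}+\frac1{2r(\theta_l)^2}<0,$$

and taking the inner product with $z$ contradicts (4.6). Therefore $|s_j|\le1$ and $\xi'(s_j)=4$. Now (4.5) gives $4(1-\tau)b_i\le2.1$, whence $b_i\le3/4$. □

## 5. THE LOWER BOUND

Choose the vectors $u_j$ independently and uniformly on the unit sphere. Independently give each leaf $i$ its own pair $(V_i,\Gamma_i)$, and hence its own functions $X_i$ and $\Omega_i$.

Let $\kappa(w)$ be the projection of $(w_3-w_2)/a$ onto the ball of radius $3h/a$ about the origin. Let $\chi_i(w)$ be $16\langle\zeta(V_i),\kappa(w)\rangle-1$, truncated to $[0,1]$. The function $\chi_i$ is $C\Lambda^2$-Lipschitz. Define

$$\Phi(\theta,w)\triangleq\sum_lr(\theta_l)+\Lambda^5\Psi(w)-\sum_i\omega_i(\theta)\big[\,d_i+\Lambda^5\Omega_i(w_1)+\chi_i(w)\xi_i(\theta)\,\big]. \tag{5.1}$$

The last term discloses $u_{i+1}$ to an algorithm that can predict $\zeta(V_i)$. Let $\mathcal E$ be the event that the conclusions of Propositions 2(ii) and 4(i) hold at every leaf. Its complement has negligible probability.

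**Proposition 6** On $\mathcal E$ the following statements hold.

(i) $\Phi$ is $S\Lambda^{10}$-Lipschitz, and $\Phi_\beta(0)-\inf\Phi_\beta\le\Lambda^92^J$.

(ii) If $\|\nabla\Phi_\beta(\theta,w)\|\le1/100$, then $s_{2^J-1}(\theta)>0$.

*Proof* Every product in (5.1) is a function of $\theta$ times a function of $w$. Its cube average is therefore the product of the two averages.

(i) The Lipschitz constant is $O(S\Lambda^9)$, by Propositions 3, 4(i) and 5(i) and the bound $|\Omega_i|\le5S$. The average of $r$ is convex and even, and so is least at zero. Integrating Proposition 3(i) along a ray gives

$$\Psi_\beta(w)-\Psi_\beta(0)-2\|w\|\ge-C\Lambda^2.$$

Together with $|(\Omega_i)_\beta(w_1)|\le2\|w\|+1$, this bounds the gap by $MJ2^J+C\Lambda^7$.

(ii) The terms $\omega_i\chi_i\xi_i$ contribute $O(\Lambda^2)$ in total to the gradient in $w$. Dividing that gradient by $\Lambda^5$ gives

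$$\Big\|\nabla\Psi_\beta(w)-\sum_i(\omega_i)_\beta(\theta)\,\big(\nabla(\Omega_i)_\beta(w_1),0,0\big)\Big\|\le C\Lambda^{-3}. \tag{5.2}$$

The sum has norm at most 3. Since $h\ge\Lambda^6$, Proposition 3(i) implies $\|w\|\le C\Lambda$.

Fix this $w$, and put $c_i=\Lambda^5(\Omega_i)_\beta(w_1)$ and $b_i=(\chi_i)_\beta(w)$. Then $|c_i|\le C\Lambda^6\le M/4$. Up to a constant, $\Phi_\beta(\cdot,w)$ is the cube average of the function $\varphi$ of Proposition 5. Therefore

$$\|\nabla\varphi(\theta)\|\le1/100+C\Lambda^9\beta\sqrt{kJ}\le1/50.$$

Let $i$ be the leaf supplied by Proposition 5(ii). Since $\omega_i$ is $C$-Lipschitz, $(\omega_i)_\beta(\theta)\ge1-\Lambda^{-3}$. By (5.2) and Proposition 4(i),

$$\|\nabla\Psi_\beta(w)-(v_i,0,0)\|\le C\Lambda^{-3}.$$

Proposition 3(ii) now gives $\|(w_3-w_2)/a-\zeta(V_i)\|\le C/\Lambda\le1/16$.

Replacing $w$ by $w+\beta Z$ changes $(w_3-w_2)/a$ by at most $2h/a$, so the projection defining $\kappa$ is inactive. The resulting change in the inner product with $\zeta(V_i)$ has mean zero and variance at most $\beta^2/a^2$. By Chebyshev's inequality, with probability greater than $3/4$,

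$$\langle\zeta(V_i),\kappa(w+\beta Z)\rangle\ge\tfrac14-\tfrac1{16}-\tfrac1{16}=\tfrac18,$$

and then $\chi_i(w+\beta Z)=1$. Thus $b_i>3/4$, and $i$ is the last leaf. The conclusion follows from (4.4). □

**Proof of Theorem 2** Extend $\Phi$ to $\mathbb R^n$ by ignoring the unused variables, and put

$$f(x)\triangleq100\gamma\,(\varepsilon/\beta)\,\Phi(\beta x/\varepsilon).$$

On $\mathcal E$, Proposition 6(i) and the choices of $S$ and $J$ give $f\in\mathcal F$. Moreover $\nabla f_\varepsilon(x)=100\gamma\nabla\Phi_\beta(\beta x/\varepsilon)$. We may therefore regard the algorithm as evaluating $\Phi$ and seeking a point with $\|\nabla\Phi_\beta\|\le1/100$.

Put $T=\lfloor NS^2/4\rfloor$. By (4.1),

$$(2^J-1)T\ge c\Lambda^{-43}\mu nm^2K.$$

Count the output as a final query. For $C_0$ large, there are at most $(2^J-1)T$ queries. Fix the algorithm's random choices, and divide the queries into consecutive phases $i=0,\dots,2^J-2$ of at most $T$ queries each.

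Consider a modified run. In phase $i$ it answers by formula (5.1), with $\chi_i$ and all $\psi_j$, $j>i$, replaced by zero. All leaves beyond $i$ then have weight zero. Call a query $(\theta,w)$ in phase $i$ *exceptional* if $\chi_i(w)>0$, or if $s_j(\theta)>0$ for some $j>i$. If the modified run has no exceptional query, it coincides with the true run.

Fix one query in phase $i$ of the modified run. It is determined by the following data:

- the vectors $u_1,\dots,u_i$;
- the pairs $(V_j,\Gamma_j)$ with $j<i$;
- the values of $X_i$ at the earlier queries of phase $i$.

Condition on these data. The vectors $u_j$ with $j>i$ remain uniform. Since $s_j(\theta)>0$ requires $\langle u_j,\theta_{l(j)}\rangle>\|\theta_{l(j)}\|/2$, the probability that it holds for some $j>i$ is negligible.

By Proposition 4(ii), the conditional law of $V_i$ is Gaussian, with $\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le N/4$. The unconditional probability that $V_i$ is irregular is negligible. By Markov's inequality, so is its conditional probability, outside a set of data of negligible probability. For all other data, Proposition 2(i) shows that the conditional mean of $\langle\zeta(V_i),\kappa(w)\rangle$ is negligible. As a function of $V_i$, this inner product has Lipschitz constant at most

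$$\frac{6\Lambda^2}{\sqrt N}\cdot\frac{3h}a=144\Lambda^4\beta\le144\Lambda^{-7}.$$

Gaussian concentration shows that it exceeds $1/16$ with negligible probability. Hence $\chi_i(w)>0$ has negligible probability.

There are $e^{O(\Lambda)}$ queries. Except with negligible probability, none is exceptional and the two runs coincide. The output belongs to a phase $i\le2^J-2$, so it then satisfies $s_{2^J-1}(\theta)\le0$. By Proposition 6(ii), it violates (1.2) on $\mathcal E$.

These estimates hold for every value of the algorithm's random choices. Averaging over those choices and conditioning on $\mathcal E$, we obtain a distribution on $\mathcal F$ under which success has negligible probability. For some $f\in\mathcal F$ the success probability is therefore less than $1/2$. □

## 6. CONCLUSION

One stage of adaptive smoothing over cubes costs $nL^2\Delta/(\varepsilon\gamma^3)$ function values, up to logarithmic factors, when $n\le(L/\gamma)^2$ and $\min\{n,m,K\}\ge\Lambda^{C_0}$. A simple Monte Carlo method attains this order. In the same range, no quadrature rule, choice of evaluation points or replacement for the descent method improves on it by more than logarithmic factors.

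Three limitations remain. The bounds differ by a factor $\gamma\sqrt n/L$, apart from logarithms, when $n>(L/\gamma)^2$. The lower bound does not cover a fixed dimension as $\gamma\to0$. The power of the logarithm in Theorem 2 is large, and we have not tried to reduce it.
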